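# Counterfactual Invariance from Partial Annotations: How Many Shortcuts Must Be Seen Together

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that ignores each of several spurious attributes ignores all of them. One might therefore hope to learn it from data in which the attributes are annotated a few at a time. We determine when this is possible in the purely spurious anti-causal model of Veitch, D'Amour, Yadlowsky and Eisenstein. For an arbitrary proxy of the spurious variable, we compute the exact minimax error of learning the best counterfactually invariant predictor from unlimited data. We then consider $m$ binary attributes, independent given the label and each with correlation $\rho$ to it, of which $k$ are annotated per example. There is a sharp threshold at $k/m=\frac2\pi\arctan\rho$. Below it, no learner can guarantee appreciably better out-of-domain risk than a constant, although a nearly perfect invariant predictor exists. Above it, that predictor can be recovered with exponentially small uniform error. Exact recovery requires $k\ge m/2$. If only the balanced domain matters, there is a third, smaller threshold, and imposing conditional independence attains it.

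## 1 Introduction

Suppose a review classifier should ignore the product's brand, the writer's dialect, the use of negation, and many other attributes. Each can be stress tested separately. If no single change ever alters the prediction, then no sequence of changes does either.

Training is a different matter, because perturbed examples are usually unavailable. Veitch et al. [VDYE21] formalize passing stress tests as *counterfactual invariance*: $f(X(z))=f(X(z'))$ almost surely for all values $z,z'$ of a spurious variable $Z$. They show that in anti-causal problems this implies the observable *signature* $f(X)\perp Z\mid Y$. They propose enforcing the signature on data where $Z$, or a proxy for it, has been recorded.

How much of $Z$ must be recorded? Does it suffice to treat the attributes one at a time, or ten at a time? When the signature fails, could another method succeed with the same data?

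We answer these questions in a setting favorable to the learner. The causal direction is known, the association is purely spurious, every group occurs, and the sample is infinite. Even so, a constant fraction of the attributes must be observed *on the same example*. We find the exact fraction for each of three goals.

| Goal | Threshold for $k/m$ | $\rho=0.1$ | $\rho=0.4$ | $\rho=0.9$ |
|---|---|---|---|---|
| Exact recovery | $1/2$ | 0.500 | 0.500 | 0.500 |
| Near-minimax risk over all domains | $\frac2\pi\arctan\rho$ | 0.063 | 0.242 | 0.467 |
| Near-optimal risk in the balanced domain | $\kappa_{\rm bal}(\rho)$, see (4.1) | 0.005 | 0.083 | 0.444 |

**Annotations.** The lower bounds apply to every procedure of the following kind.

**Definition 1.1.** An *annotation* is a finite-valued variable $A$ with $A\perp X\mid Y,Z$. A *learner* knows the law of $(Y,Z,A)$, receives the exact law of $(X,Y,A)$, and returns a predictor $\hat f(X)$.

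## 2 Causal Structure

### 2.1 Purely Spurious Anti-Causal Models

The label $Y$ is uniform on $\{\pm1\}$. The variable $Z$ takes finitely many values and is associated with $Y$ through selection or confounding. We assume $\mu_y(z):=P(Z=z\mid Y=y)>0$ for all $y,z$.

**Definition 2.1.** A *model* generates a countably valued input by
$$W=F_W(Y,N_W),\qquad X(z)=F_X(W,z,N_X),\qquad X=X(Z),$$
where $N_W$, $N_X$ and $(Y,Z)$ are independent, and $W=w(X)$ for some function $w$.

Thus $W$ is a part of the input that $Z$ does not affect, and $Y\perp X\mid W,Z$. This is the anti-causal graph of [VDYE21], with purely spurious association and overlap.

A *domain* replaces $\mu_+,\mu_-$ by arbitrary distributions and leaves everything else fixed. Every domain arises by selection on $(Y,Z)$, so it is causally compatible with the training distribution. In the *balanced domain*, $Z$ is uniform and independent of $Y$.

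We use square error. The target is
$$f^*(X)=\mathbb E[Y\mid W].$$
Any counterfactually invariant prediction is a function of $(W,N_X)$, so $f^*$ is the counterfactually invariant risk minimizer. It has the same risk in all domains, and it is the Bayes predictor in every domain with $Y\perp Z$. Hence it is also minimax.

### 2.2 Many Shortcuts

**Definition 2.2.** In the *$(m,k,\rho)$ problem*, $Z\in\{\pm1\}^m$ has independent coordinates given $Y$, with $\mathbb E[Z_i\mid Y]=\rho Y$ and $0<\rho<1$. The annotation is $A=(S,Z_S)$, where $S$ is an independent, uniformly random set of $k$ coordinates.

The learner therefore knows the law of $(X,Y,Z_S)$ for every $|S|\le k$. These laws determine the outcome distribution of any protocol that reads at most $k$ attributes of each example, even if it chooses them adaptively after seeing $X$ and $Y$. Our lower bounds cover all such protocols.

A predictor has the *order-$k$ signature* if $f(X)\perp Z_S\mid Y$ for all $|S|\le k$.

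## 3 Observable Limits on Learning Invariant Predictors

An annotation allows us to reweight the data, possibly with signed weights. Within class $y$, the measures on $Z$ that can be reached in this way form the space
$$V_y=\operatorname{span}\{z\mapsto P(Z=z,A=a\mid Y=y)\}_a .$$
We would like to reach the same positive measure from both classes. Define the *residual imbalance*
$$\theta=\inf\left\{\max_z\frac{|\nu_+(z)-\nu_-(z)|}{\nu_+(z)+\nu_-(z)}\ :\ \nu_y\in V_y,\ \nu_y>0\right\}\in[0,1).\tag{3.1}$$
This number limits every learner, whether or not it uses reweighting.

**Theorem 3.1.** *For every annotation,*
$$\inf_{\rm learners}\ \sup_{\rm models}\ \|\hat f-f^*\|_\infty=\theta .$$
*If $\theta>0$, there are two models with $X=(X_1,X_2)\in\{\pm1\}^2$ and the same law of $(X,Y,A)$, such that $P(X_1\ne X_2)>0$, and $f^*=\theta X_1$ in one while $f^*=\theta X_2$ in the other.*

The norm is taken over inputs of positive probability. A predictor with error $\varepsilon$ in this norm moves by at most $2\varepsilon$ under any intervention on $Z$. If it takes values in $[-1,1]$, its risk is also within $4\varepsilon$ of the minimax risk in every domain. The constant predictor $0$ always has error at most $1$.

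Our main result evaluates $\theta$ when there are many shortcuts. Write
$$\kappa_{\rm all}(\rho)=\frac2\pi\arctan\rho .$$
In asymptotic statements, $\rho$ is fixed, $m\to\infty$ and $k/m\to\kappa$. Implicit constants may depend on $\rho$ and $\kappa$.

**Theorem 3.2.** *In the $(m,k,\rho)$ problem:*

1. *$\theta=0$ if and only if $2k\ge m$.*
2. *If $\kappa<\kappa_{\rm all}(\rho)$, then $\theta\ge1-e^{-\Omega(m)}$.*
3. *If $\kappa>\kappa_{\rm all}(\rho)$, then $\theta\le e^{-\Omega(m)}$.*

**Source of the Threshold.** Put $x=\frac1m\sum_iz_i$ and $\lambda=\log\frac{1+\rho}{1-\rho}$. Then $\mu_+/\mu_-=e^{m\lambda x}$. Annotating $k$ attributes lets us multiply each class by a polynomial of degree $k$ in $x$. Balancing the classes therefore amounts to approximating $e^{m\lambda x}$, in relative error on $m+1$ equally spaced points, by a ratio of two positive polynomials. We find a density of zeros and poles that gives both an approximant and a certificate that lower degree is impossible. The zeros have total mass $\kappa_{\rm all}(\rho)$.

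**Example 3.3.** The obstruction appears already for small $m$. Suppose each shortcut agrees with the label 95% of the time, and shortcuts are annotated one at a time. With two shortcuts, $f^*$ is identified exactly. With three, $\theta\ge17/21>0.8$.

## 4 Consequences Out of Domain

A lower bound in the uniform norm might concern only inputs that never matter. Here a domain shift makes those inputs typical.

**Theorem 4.1.** *In the $(m,k,\rho)$ problem with $2k<m$, the two models of Theorem 3.1 can be chosen, together with values $z_+,z_-$ of $Z$, so that:*

1. *In each model, $f^*$ has risk $1-\theta^2$ in every domain.*
2. *Every predictor has risk at least $(1+\theta)/2$ in the domain $Z=z_Y$ of one of the models.*
3. *Every classifier $h$ with training error $e$ satisfies $P\big(h(X)\ne h(X(z_Y))\big)\ge(1+\theta)/4-e$ in one of the models.*

Below the threshold, then, the invariant predictor has risk near $0$. Yet no learner can guarantee risk appreciably below $1$, the risk of a constant, and every accurate classifier can fail a stress test at least about half the time. Both $\theta X_1$ and $\theta X_2$ have the order-$k$ signature exactly, and their training risks are equal.

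**Optimality of the Signature.** A weaker goal is to predict well once the spurious association has been removed. The excess risk of $f$ in the balanced domain is $\mathcal E(f)=\mathbb E_{\rm bal}[(f-f^*)^2]$. Define
$$\kappa_{\rm bal}(\rho)=\begin{cases}1-\sqrt{1-\rho^2},&\rho\le1/\sqrt2,\\[2pt] 1-\dfrac1{2\rho},&\rho\ge1/\sqrt2.\end{cases}\tag{4.1}$$
Call a $[-1,1]$-valued predictor *acceptable* if it has the order-$k$ signature and its training risk is at most that of $f^*$. Since $f^*$ has the signature, any risk minimizer under the signature constraint is acceptable.

**Theorem 4.2.** *In the $(m,k,\rho)$ problem:*

1. *If $2k\ge m$, every acceptable predictor equals $f^*$ almost surely.*
2. *If $\kappa>\kappa_{\rm bal}(\rho)$, every acceptable predictor has $\mathcal E(f)\le e^{-\Omega(m)}$, uniformly over models.*
3. *If $\kappa<\kappa_{\rm bal}(\rho)$, every learner has $\mathcal E(\hat f)\ge\frac14-e^{-\Omega(m)}$ in some model.*

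For this goal, and for exact recovery, no method improves on the annotation threshold of the constraint proposed in [VDYE21].

**Remark 4.3.** We have $\kappa_{\rm bal}(\rho)<\rho/2<\kappa_{\rm all}(\rho)$. As $\rho\to0$, the two thresholds behave like $\rho^2/2$ and $2\rho/\pi$. Protection against every compatible domain can thus require arbitrarily many times more joint annotation than good balanced performance.

## 5 Related work

When $Z$ is fully observed, reweighting to make it independent of $Y$ recovers the target [MPM+22, PZOR22]. Our upper bounds build on that idea. Fawkes and Evans [FE23] show that conditional independence does not control counterfactual invariance in general causal models. Our lower bounds hold in a class where full annotation does identify $f^*$, so they measure the cost of incomplete annotation alone.

Several papers address multiple shortcuts [ZM22, KKS23, LEG+23]. The closest is by Kaur et al. [KKS23], who sum one independence penalty per attribute. Their impossibility theorem concerns using a fixed constraint across different graphs. Ours fixes the graph and allows every learner. It is also known that fairness for individual attributes need not extend to their intersections [KNRW18]. That observation does not say which order of intersection suffices for learning.

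Exchanging an invariant feature with a spurious one is a familiar way to prove non-identifiability without annotations [LZTC22; Ala26, Proposition 8]. Theorem 3.1 uses this exchange and determines exactly how much of it survives a given annotation. Proxy methods for confounding [MGT18] and latent shift [RSKK26] give conditions for point identification. Our signed weights are analogous to the bridge functions of proximal inference.

The approximation problem behind Theorem 3.2 has a continuous predecessor. Borwein, Rakhmanov and Saff [BRS96], and Rakhmanov, Saff and Simeonov [RSS98], found that $2\pi$ is the critical interval length for relative approximation of $e^{nx}$ by rational functions of degree $n$. This matches our threshold as $\rho\to0$. We follow their use of signed potentials, and borrow the idea of a saturated zero density from discrete polynomial approximation [Rak96]. Counting sign changes to obtain a lower bound goes back to de la Vallée Poussin. The curves in the proof of Theorem 4.2 are modeled on complex geodesics of the $\ell^1$ ball [JPZ93]. We know of no earlier statement of these annotation thresholds.

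## 6 Discussion

Counterfactual invariance can be checked one attribute at a time, but in general it cannot be learned from observational data that way. The number of attributes that must be seen together is linear in their total, with an explicit constant that depends on the desired guarantee.

The results have three limitations. First, like the theorems of [VDYE21], they concern population distributions. This strengthens the lower bounds, but the upper bounds may need very large samples. Second, the lower bounds use inputs that do not reveal $Z$. If every attribute can be read from $X$ without error, missing annotations can be imputed. Third, the explicit thresholds assume conditionally independent shortcuts of equal strength, although Theorem 3.1 does not.

We leave open whether the threshold for unequal strengths is $\frac2\pi\sum_i\arctan\rho_i$. We also do not know whether the signature-constrained risk minimizer is uniformly accurate for $\kappa_{\rm all}<\kappa<1/2$. Our learner in that range uses reweighting.

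## A Proofs

We write $\langle\nu,g\rangle=\sum_z\nu(z)g(z)$.

### A.1 Theorem 3.1: the minimax error equals $\theta$

*Upper bound.* Take positive $\nu_y\in V_y$ whose imbalance in (3.1) is $\theta'$. Write $\nu_y(z)=\sum_a\omega(y,a)P(Z=z,A=a\mid Y=y)$. The learner can compute
$$r_y(x)=\mathbb E\big[\omega(Y,A)1\{X=x\}\mid Y=y\big]=P(W=w(x)\mid Y=y)\,\langle\nu_y,K_x\rangle,$$
where $K_x(z)=P(F_X(w(x),z,N_X)=x)$. For $x$ of positive probability, $K_x$ is nonnegative and nonzero.

Put $\alpha=\operatorname{artanh}\theta'$. The ratio $\nu_+/\nu_-$ lies in $[e^{-2\alpha},e^{2\alpha}]$ pointwise, so $\langle\nu_+,K_x\rangle/\langle\nu_-,K_x\rangle$ does too. By Bayes' rule,
$$f^*(x)=\tanh\left(\tfrac12\log\frac{P(W=w(x)\mid Y=1)}{P(W=w(x)\mid Y=-1)}\right)\in[\tanh(v-\alpha),\tanh(v+\alpha)],$$
where $v=\frac12\log(r_+(x)/r_-(x))\in[-\infty,\infty]$. The interval is longest at $v=0$, where its length is $2\theta'$. Its midpoint therefore has error at most $\theta'$. Let $\theta'$ approach $\theta$.

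*Lower bound.* Assume $\theta>0$. Consider the following strict linear inequalities on $V_+\times V_-$:
$$(1+\theta)\nu_w(z)-(1-\theta)\nu_{-w}(z)>0\qquad\text{for all }w\in\{\pm1\}\text{ and all }z.$$
They say that $|\nu_+-\nu_-|<\theta(\nu_++\nu_-)$. A solution would be positive with imbalance below $\theta$, so there is none.

Gordan's theorem says that if $Mv>0$ has no solution, then $M^{\mathsf T}K=0$ for some nonzero $K\ge0$. Here it gives functions $K_+,K_-\ge0$, not both zero, with
$$(1+\theta y)K_+-(1-\theta y)K_-\ \text{ orthogonal to }V_y,\qquad y=\pm1.\tag{A.1}$$
Scale them so that $\max_{w,z}K_w(z)=1$.

In the first model, let $P(W=w\mid Y=y)=(1+\theta wy)/2$. Set $X=(W,-W)$ with probability $K_W(Z)$, and $X=(W,W)$ otherwise. Then $f^*=\theta X_1$, and
$$P(X=(w,-w),A=a\mid Y=y)=\tfrac12(1+\theta wy)\sum_zK_w(z)P(Z=z,A=a\mid Y=y).$$
By (A.1), this does not depend on $w$. Exchanging the coordinates of $X$ therefore gives a second model with the same law of $(X,Y,A)$, in which $f^*=\theta X_2$. The targets differ by $2\theta$ on $\{X_1\neq X_2\}$, which has positive probability. Any learner errs by at least $\theta$ in one of the models. ∎

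### A.2 Theorem 3.2, part 1: exact recovery

Let $\pi_y$ be the law of one attribute given $Y=y$. Call a product $\pi_{y_1}\otimes\dots\otimes\pi_{y_m}$ a *hybrid*. Since $\pi_+,\pi_-$ form a basis of $\mathbb R^2$, the hybrids form a basis of $\mathbb R^{\{\pm1\}^m}$. The space $V_y$ is spanned by the product vectors with at least $m-k$ factors equal to $\pi_y$. Hence it is spanned by the hybrids with that property.

If $2k\ge m$, a hybrid with $\lfloor m/2\rfloor$ factors $\pi_+$ is positive and lies in both spaces, so $\theta=0$.

If $2k<m$, the two spaces are spanned by disjoint parts of a basis, so $V_+\cap V_-=\{0\}$. Were $\theta=0$, we could normalize a minimizing sequence in (3.1) by $\langle\nu_++\nu_-,1\rangle=1$ and take a convergent subsequence. The limit would give a nonzero vector in the intersection. ∎

### A.3 Reduction to rational approximation

The space $V_y$ consists of $\mu_y$ times the multilinear polynomials of degree at most $k$. An upper bound on the imbalance is a system of linear inequalities in $(\nu_+,\nu_-)$, so it survives averaging over permutations of the coordinates. On the cube, symmetric multilinear polynomials of degree at most $k$ are exactly the polynomials of degree at most $k$ in $x=\frac1m\sum z_i$. This is Minsky–Papert symmetrization. With $G=\{1-2j/m:0\le j\le m\}$, we obtain
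$$\theta=\tanh(\Delta/2),\qquad\Delta=\inf_{p,q}\ \max_{x\in G}\left|\log\frac{p(x)}{q(x)}-m\lambda x\right|,\tag{A.2}$$
where $p,q$ have degree at most $k$ and are positive on $G$.

*Proof of Example 3.3.* Replacing $(p,q)$ by $(p(x)+q(-x),\,q(x)+p(-x))$ does not increase the error. So for $m=3$, $k=1$ we may take $p=1+tx$ and $q=1-tx$, with $|t|<1$. At $x=1/3$ we have $p/q<2$, while $e^{m\lambda x}=19$. Thus $\Delta\ge\log(19/2)$ and $\theta\ge17/21$. ∎

For the general case, set
$$\gamma=\tanh\lambda=\frac{2\rho}{1+\rho^2},\qquad\beta=\sqrt{1-\gamma^2}=\frac{1-\rho^2}{1+\rho^2}.$$
Define an odd density $\sigma$ on $[-1,1]$, and its potential, by
$$\sigma(t)=\begin{cases}\frac1\pi\arctan\dfrac{\gamma t}{\sqrt{\beta^2-t^2}},&0\le t<\beta,\\[4pt] \frac12,&\beta\le t\le1,\end{cases}\qquad U(x)=-\int_{-1}^1\sigma(t)\log|x-t|\,dt.$$

**Lemma A.1.** *We have $\int_0^1\sigma=\kappa_{\rm all}(\rho)$. Moreover, $U(x)=\lambda x$ on $[-\beta,\beta]$ and $U(x)<\lambda x$ on $(\beta,1]$.*

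*Proof.* On $(0,\beta)$, $\sigma'(t)=\gamma/\big(\pi(1-t^2)\sqrt{\beta^2-t^2}\big)$. Integrating by parts and substituting $v=\sqrt{\beta^2-t^2}$ gives
$$\int_0^1\sigma=\frac12-\frac\gamma\pi\int_0^\beta\frac{dv}{\gamma^2+v^2}=\frac1\pi\arctan\frac\gamma\beta=\frac2\pi\arctan\rho.$$

For complex $x\notin[-\beta,\beta]$, let $u(x)=\gamma x/\sqrt{x^2-\beta^2}$, with the root asymptotic to $x$ at infinity. We have $u^2\in[1,\infty)$ only if $x^2\in(\beta^2,1]$. So $H=\lambda-\operatorname{artanh}u$ is analytic off $[-1,1]$. It is even, commutes with conjugation, vanishes at infinity, and is bounded except for logarithmic singularities at $\pm1$. Its boundary values are
$$H(x+i0)=\begin{cases}\lambda+i\pi\sigma(x),&0\le x<\beta,\\ \lambda-\operatorname{artanh}(1/u(x))+i\pi/2,&\beta<x<1.\end{cases}$$
Its jump across $[-1,1]$ is thus $2\pi i\sigma$, and Cauchy's formula gives $H(x)=\int\sigma(t)(t-x)^{-1}dt$.

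In the upper half-plane, $H$ is therefore the derivative of $-\int\sigma(t)\log(x-t)\,dt$, whose real part is $U$. Since $U$ is continuous and $U(0)=0$, we get $U(x)=\int_0^x\operatorname{Re}H(t+i0)\,dt$. The integrand equals $\lambda$ on $(-\beta,\beta)$ and is smaller than $\lambda$ on $(\beta,1)$. ∎

**Lemma A.2.** *If $J_m\subset G$ and $\frac1m\sum_{t\in J_m}\delta_t\to\tau$ weakly, then, uniformly in $x\in G$,*
$$\frac1m\sum_{t\in J_m\setminus\{x\}}\log|x-t|=\int\log|x-t|\,d\tau(t)+o(1).$$

*Proof.* For the kernel $\log\max(|x-t|,\varepsilon)$, the claim follows from equicontinuity. Truncating the kernel changes the left side by at most $\frac2m\sum_{j\ge1}\log^+\frac{\varepsilon m}{2j}\le\varepsilon$. It changes the integral by at most $\varepsilon$, since $\tau$ has density at most $1/2$. Let $\varepsilon\to0$. ∎

### A.4 Theorem 3.2, part 2: the lower bound

We construct a rational function that any good approximant must cross too often.

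Choose $\rho'<\rho$ with $\kappa':=\kappa_{\rm all}(\rho')>\kappa$. In this subsection, $\sigma$, $U$ and $\lambda'$ are the quantities associated with $\rho'$. Thus $U(x)\le\lambda'x$ on $[0,1]$, and $\lambda'<\lambda$.

Let $t_i=1-4i/m$ and $M(x)=\frac m2\int_x^1\sigma$. Let $J$ consist of the positive $t_i$, $i\ge1$, for which $\lfloor M(t_i)\rfloor>\lfloor M(t_{i-1})\rfloor$. Since $\sigma\le1/2$, each increment of $M$ is at most $1$. Hence $|J\cap[x,1]|=M(x)+O(1)$ for $x\in[0,1]$. In particular, $n:=|J|=\kappa'm/2+O(1)$. Put
$$a(x)=\prod_{t\in J}(x+t)^2,\qquad b(x)=\prod_{t\in J}(x-t)^2 .$$
By Lemma A.2, uniformly over positive $x\in G\setminus J$,
$$\log\frac{a(x)}{b(x)}=m\big(U(x)+o(1)\big)\le m\big(\lambda'x+o(1)\big).\tag{A.3}$$

Fix $0<\varepsilon<\kappa'-\kappa$ and let $\eta=(\lambda-\lambda')\varepsilon/2$. Suppose that, for arbitrarily large $m$, some pair $p,q$ has error at most $\eta m$ in (A.2). Consider the polynomial $D=aq-bp$, of degree at most $2n+k$. Take $t\in J$ with $x:=t-2/m\ge\varepsilon$.

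- At $t$, we have $b=0$ and $aq>0$. So $D(t)>0$.
- At $x$, which lies in $G\setminus J$, we have $\log(p/q)\ge m(\lambda x-\eta)\ge m(\lambda'x+\eta)$. So $D(x)<0$ for large $m$, by (A.3).

There are at least $n-\varepsilon m/4-2$ such $t$, and they are at least $4/m$ apart. The signs therefore alternate, and $D$ has at least $2n-\varepsilon m/2-5$ positive zeros.

The pair $(q(-x),p(-x))$ has the same error, and its polynomial is $-D(-x)$. So the same count holds for the negative zeros. As $D\ne0$,
$$2n+k\ge4n-\varepsilon m-10 .$$
This gives $k\ge(\kappa'-\varepsilon)m-O(1)$, contradicting $k/m\to\kappa$. Hence $\Delta\ge\eta m$ for large $m$, and $\theta\ge1-2e^{-\eta m}$. ∎

### A.5 Theorem 3.2, part 3: the upper bound

We first show that small analytic errors can be removed at a small cost in degree.

**Lemma A.3.** *Fix an interval $I\subset[-1,1]$ and a closed elliptical region with foci at its endpoints. There is $C$ such that the following holds for every $\delta>0$ and all sufficiently large $m$. If $F$ is analytic with $|F|\le\delta$ on the region, and real on $I$, then some real polynomial $R>0$ satisfies*
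$$\deg R\le C\delta m,\qquad|\log R|\le C\delta m\ \text{ on }[-1,1],\qquad|\log R-mF|\le e^{-\delta m}\ \text{ on }I.$$

*Proof.* Bernstein's theorem [Tre13, Theorem 8.2] gives $\varrho>1$, depending on the ellipse, such that an analytic function bounded by $B$ on the region is within $2B\varrho^{-d}/(\varrho-1)$ of a polynomial of degree at most $d$ on $I$. Apply it to $e^{mF/2}$ with $d=\lceil4\delta m/\log\varrho\rceil$. We obtain a real polynomial $v=e^{mF/2}(1+O(e^{-3\delta m}))$ on $I$.

Take $R=v^2+e^{-3\delta m}$. Then $R=e^{mF}(1+O(e^{-2\delta m}))$ on $I$, and $R\ge e^{-3\delta m}$ on the real line. The upper bound on $R$ follows from Chebyshev's growth inequality, $\max_{[-1,1]}|v|\le C_I^d\max_I|v|$. ∎

Now $\sigma$ and $U$ are those associated with $\rho$. Fix $0<\varepsilon<\min(\beta,1-\beta)$ with $\kappa_{\rm all}+5\varepsilon<\kappa$. Let $I=[-\beta+\varepsilon,\beta-\varepsilon]$ and $T=[\beta+\varepsilon,1]$. By Lemma A.1, there is $0<\eta\le\varepsilon$ with
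$$U(x)\le\lambda x-4\eta\quad\text{on }T.\tag{A.4}$$

*Step 1: a rough approximant.* Let $J=G\cap[\beta,1]$. Choose $t_1,\dots,t_n\in[0,\beta]$ so that $\frac2m\sum_i\delta_{t_i}$ converges weakly to $\sigma(t)\,dt$ on $[0,\beta]$. For a constant $h>0$, put
$$a(x)=\prod_{i\le n}\big((x+t_i)^2+h^2\big)\prod_{t\in J}(t+x),\qquad b(x)=a(-x).$$
Both have degree $(\kappa_{\rm all}+o(1))m$. On $G$ they are positive, except that $a$ vanishes on $-J$ and $b$ vanishes on $J$. Define
$$U_h(x)=-\int_{|t|\le\beta}\sigma(t)\log|x+ih-t|\,dt-\int_{\beta<|t|\le1}\sigma(t)\log|x-t|\,dt.$$
Potentials of bounded densities are continuous in the plane. So $U_h\to U$ uniformly on $[-1,1]$ as $h\to0$.

Neither $a$ nor $b$ vanishes in the rectangle $|\operatorname{Re}x|<\beta$, $|\operatorname{Im}x|<h$. There, let $L_m=\frac1m\log(a/b)$, with the branch that is real on the real axis. As $m\to\infty$, $L_m$ converges locally uniformly to an analytic function $L$ that equals $U_h$ on $(-\beta,\beta)$.

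*Step 2: accuracy on $I$.* For $\operatorname{Im}x>0$, let $\Psi(x)=-\int_{-\beta}^\beta\sigma(t)\log(x-t)\,dt$. Since $\sigma$ is real analytic on $(-\beta,\beta)$, pushing the path of integration downward continues $\Psi$ analytically to a neighborhood of $I$. By Lemma A.1, for $x\in I$,
$$U_h(x)-\lambda x=\operatorname{Re}g_h(x),\qquad g_h(x)=\Psi(x+ih)-\Psi(x).$$
This function has the analytic extension $\frac12\big(g_h(x)+\overline{g_h(\bar x)}\big)$. The extension is $O(h)$ on an ellipse around $I$ that does not depend on $h$.

Fix $h$ so small that $|U_h-U|\le\eta$ on $[-1,1]$, and that Lemma A.3 applies to the extension of $\lambda x-U_h$ with $C\delta\le\eta/2$. Next take an ellipse around $I$ inside the rectangle. There $L-L_m\to0$ uniformly, so for large $m$ the lemma applies to $L-L_m$ with $C\delta\le\eta/2$ as well. The product $R$ of the two resulting polynomials satisfies
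$$\deg R\le\eta m,\qquad|\log R|\le\eta m\ \text{ on }[-1,1],\qquad\left|\log\frac{Ra}{b}-m\lambda x\right|\le e^{-\Omega(m)}\ \text{ on }I.$$

*Step 3: accuracy on $\pm T$.* We move each real zero slightly off its grid point. For $t\in J$, write $b(x)=(t-x)b_t(x)$, so that $b_t(t)\ne0$. For $t\in J\cap T$, define
$$d_t=\frac{R(t)\,a(t)\,e^{-m\lambda t}}{b_t(t)},\qquad d'_t=\frac{a(t)\,e^{-m\lambda t}}{R(-t)\,b_t(t)}.$$
Lemma A.2 for the real zeros, and weak convergence for the others, give $\frac1m\log|a(t)/b_t(t)|=U_h(t)+o(1)$ uniformly in $t$. By (A.4), for large $m$,
$$|d_t|,\ |d'_t|\le e^{m(\eta+\eta-4\eta+o(1))}\le e^{-\eta m}.$$
For $t\in J\setminus T$, set $d_t=d'_t=e^{-\eta m}\operatorname{sign}b_t(t)$.

Form $\tilde b$ from $b$ by replacing each factor $t-x$ with $t+d_t-x$. Form $\tilde a$ from $a$ by replacing each $t+x$ with $t+d'_t+x$. At a grid point, every nonvanishing linear factor had modulus at least $2/m$. So the product of those factors is multiplied by $1+O(m^2e^{-\eta m})$. Up to such a multiplier,
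$$\tilde b(t)=d_t\,b_t(t)>0,\qquad\tilde a(-t)=d'_t\,b_t(t)>0\qquad(t\in J),$$
and all other values on $G$ are unchanged.

Thus $p=R\tilde a$ and $q=\tilde b$ are positive on $G$. By Step 2 and the choice of $d_t,d'_t$, we have $|\log(p/q)-m\lambda x|\le e^{-\Omega(m)}$ at every grid point of $I\cup T\cup(-T)$.

*Step 4: the remaining points.* At most $2\varepsilon m+2$ grid points $t$ remain. For each, put $u_t=e^{m\lambda t}q(t)/p(t)>0$. Multiply $p$ by $\prod_t((x-t)^2+\omega u_t)$ and $q$ by $\prod_t((x-t)^2+\omega)$, where $\omega>0$. Positivity is preserved. As $\omega\to0$, the ratio tends to $e^{m\lambda t}$ at each remaining point, and to its previous value at every other grid point.

The final degrees are at most $(\kappa_{\rm all}+5\varepsilon+o(1))m\le k$. So $\Delta\le e^{-\Omega(m)}$, and the same bound holds for $\theta$. ∎

### A.6 Theorem 4.1: out-of-domain failure

The map $z\mapsto-z$ exchanges $V_+$ and $V_-$. So (A.1) remains true when $K_w(z)$ is replaced by $K_w(z)+K_{-w}(-z)$. After this replacement and rescaling, $K_+$ and $K_-$ both have maximum $1$. Choose $z_w$ with $K_w(z_w)=1$, and build the two models as before.

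Part 1 holds because $\mathbb E[(Y-\theta W)^2]=1-\theta^2$ in every domain.

In the domain $Z=z_Y$, the event $W=Y$ forces $X=(Y,-Y)$ in the first model and $X=(-Y,Y)$ in the second. So for each $y$, the input $(y,-y)$ occurs with label $y$ in the first model, and with label $-y$ in the second, each with probability at least $(1+\theta)/4$. Since $(y-f)^2+(y+f)^2\ge2$, the two risks of any predictor sum to at least $1+\theta$. This proves part 2.

Likewise, the two error rates of any classifier sum to at least $(1+\theta)/2$. In one model, therefore, $P(h(X(z_Y))\ne Y)\ge(1+\theta)/4$. In both, $P(h(X)\ne Y)=e$. Subtracting proves part 3. ∎

### A.7 Theorem 4.2: the balanced domain

For an acceptable $f$, define
$$\ell_y(z)=\mathbb E[(y-f(X))^2\mid Y=y,Z=z]-\mathbb E[(y-f(X))^2\mid Y=y].$$
Then $|\ell_y|\le4$, and the signature makes $\ell_y$ orthogonal to $V_y$. Consider a domain in which $Z$ has law $\nu$ under both labels. There $f^*$ is the Bayes predictor and its risk equals its training risk. Since the training risk of $f$ is no larger,
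$$\mathbb E_\nu[(f-f^*)^2]\le\tfrac12\langle\nu,\ell_++\ell_-\rangle.\tag{A.5}$$

**Part 1.** Take $\nu$ to be the positive hybrid in $V_+\cap V_-$ from Section A.2. The right side of (A.5) vanishes, and this domain has the same support as the training distribution.

**Part 2.** Fix $y$, and list the two values of an attribute in the order $(-y,y)$. We construct a polynomial curve $\phi:\mathbb C\to\mathbb C^2$ with
$$\phi(0)\propto\pi_y,\qquad\phi(1)=(\tfrac12,\tfrac12),\qquad\|\phi(s)\|_1\le1+\tfrac12\kappa_{\rm bal}(|s|^2-1).\tag{A.6}$$

If $\rho\le1/\sqrt2$, decompose the unit vector $(1,1)/\sqrt2$ as $a+b$, with $a$ parallel and $b$ orthogonal to the entrywise square root of $\pi_y$. Then $|b|^2=\frac12(1-\sqrt{1-\rho^2})$. Put $\phi_j(s)=(a_j+b_js)^2$. We have $\|\phi(s)\|_1=|a|^2+|b|^2|s|^2$, and (A.6) follows.

If $\rho\ge1/\sqrt2$, put $b_0=\frac{1+\rho}{2\sqrt2\rho}$ and $b_1=-\frac{1-\rho}{2\sqrt2\rho}$. Since $-b_0b_1\le1/8$, there are real $a_0,a_1$ with sum $1/\sqrt2$ and product $-b_0b_1$. Put
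$$\phi(s)=\big((a_0+a_1s)(a_1+a_0s),\ (b_0+b_1s)^2\big).$$
The first two conditions in (A.6) hold by substitution. Bound the first coordinate by $\frac12(|a_0+a_1s|^2+|a_1+a_0s|^2)$. The terms in $\operatorname{Re}s$ then cancel, leaving
$$\|\phi(s)\|_1\le\tfrac12(a_0^2+a_1^2)(1+|s|^2)+b_0^2+b_1^2|s|^2.$$
The right side equals $1$ at $|s|=1$. Its coefficient of $|s|^2$ is $\frac14+b_1/\sqrt2=\frac12\kappa_{\rm bal}$. This proves (A.6).

Now let $Q(s)=\langle\phi(s)^{\otimes m},\ell_y\rangle$. For $j\le k$, the coefficient of $s^j$ in $\phi(s)^{\otimes m}$ is a sum of products with at least $m-k$ factors $\phi(0)$. It therefore lies in $V_y$, and $Q$ vanishes to order at least $k$ at $0$. The maximum principle for $Q(s)/s^k$ gives, for every $r>1$,
$$|Q(1)|\le4r^{-k}\big(1+\tfrac12\kappa_{\rm bal}(r^2-1)\big)^m.$$
The limiting exponential rate of this bound is $0$ at $r=1$, with derivative $\kappa_{\rm bal}-\kappa<0$ there. A fixed $r$ slightly above $1$ gives $|Q(1)|\le e^{-\Omega(m)}$. Since $\phi(1)^{\otimes m}$ is uniform, (A.5) completes the proof.

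**Part 3.** We construct a feature that is generated from $Z$ alone but is indistinguishable from an invariant one. Define
$$\|\nu\|_*=\sup\big\{|\langle\nu,h_1\otimes\dots\otimes h_m\rangle|\ :\ h_i:\{\pm1\}\to\mathbb C,\ |h_i|\le1\big\}.$$
Then $|\langle\nu,1\rangle|\le\|\nu\|_*\le\|\nu\|_1$.

*Step 1: there are $\delta=e^{-\Omega(m)}$ and a real linear function $u(z)$ such that*
$$\|e^{-yu}\nu\|_*\le\delta\|\nu\|_*\qquad\text{for all }\nu\in V_y,\ y=\pm1.\tag{A.7}$$

Put $c=\frac{1-\rho}{1+\rho}$ and $\xi=\min\big\{1,\frac{1-\sqrt c}{c+\sqrt c}\big\}$. Note that $\xi=1$ exactly when $\rho\ge1/\sqrt2$. Define
$$B_1(s)=\frac{s+\xi}{1+\xi s},\qquad B_2(s)=\frac{s-c\xi}{1-c\xi s},$$
with $B_1\equiv1$ if $\xi=1$. Substituting each value of $\xi$ gives
$$\frac{B_1'(1)+B_2'(1)}2=\frac12\left(\frac{1-\xi}{1+\xi}+\frac{1+c\xi}{1-c\xi}\right)=1-\kappa_{\rm bal}.$$
So $(1-\kappa)\log s-\frac12\log(B_1(s)B_2(s))$ vanishes at $s=1$ with derivative $\kappa_{\rm bal}-\kappa>0$. We can therefore fix $s_0\in(c\xi,1)$ with
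$$\delta:=s_0^{m-k}\big(B_1(s_0)B_2(s_0)\big)^{-m/2}=e^{-\Omega(m)}.$$
Let $u(z)=\frac12\log\big(B_1(s_0)/B_2(s_0)\big)\sum_iz_i$.

Given $y$ and $h_1,\dots,h_m$, we define functions $\psi_i(s,z_i)$, analytic in $|s|<1$ and bounded by $1$. Set $\psi_i(s,-y)=h_i(-y)B_1(s)$. Choose $\psi_i(\cdot,y)$ so that
$$\psi_i(0,y)=-c\xi\,h_i(-y),\qquad\psi_i(s_0,y)=B_2(s_0)\,h_i(y).$$
By the two-point Schwarz–Pick theorem, values $v,v'$ in the unit disc can be prescribed at $0,s_0$ whenever $|v-v'|/|1-\bar vv'|\le s_0$. Here
$$\frac{|v-v'|}{|1-\bar vv'|}\le\frac{|v|+|v'|}{1+|v||v'|}\le\frac{c\xi+B_2(s_0)}{1+c\xi B_2(s_0)}=s_0,$$
so the choice is possible.

By construction, $\langle\pi_y,\psi_i(0,\cdot)\rangle=0$. For $\nu\in V_y$, the function $s\mapsto\langle\nu,\bigotimes_i\psi_i(s,\cdot)\rangle$ therefore vanishes to order at least $m-k$ at $0$. It is bounded by $\|\nu\|_*$, so its modulus at $s_0$ is at most $s_0^{m-k}\|\nu\|_*$. Finally,
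$$\prod_i\psi_i(s_0,z_i)=\big(B_1(s_0)B_2(s_0)\big)^{m/2}e^{-yu(z)}\prod_ih_i(z_i).$$
This proves (A.7).

*Step 2: the two spaces cannot cancel each other.* Let $\chi_y=e^{yu}/(2\cosh u)$, so that $\chi_++\chi_-=1$. We have
$$\frac1{\cosh u}=\int_{\mathbb R}\frac{e^{itu}\,dt}{2\cosh(\pi t/2)},$$
an average of the functions $e^{itu(z)}$ against a probability density. Each is a product function of modulus $1$, so multiplying by it preserves $\|\cdot\|_*$. Hence (A.7) gives $\|\chi_{-y}\nu_y\|_*\le\frac\delta2\|\nu_y\|_*$ for $\nu_y\in V_y$.

For $\nu=\nu_++\nu_-$, write $\nu_y=\chi_y\nu+\chi_{-y}\nu_y-\chi_y\nu_{-y}$. Taking norms and summing over $y$ yields
$$(1-\delta)\big(\|\nu_+\|_*+\|\nu_-\|_*\big)\le\|\nu_++\nu_-\|_1.\tag{A.8}$$

*Step 3: the two models.* Put $\tau=1-\delta$. By (A.8), the functional
$$\nu_++\nu_-\mapsto\tau\big(\langle\nu_+,1\rangle-\langle\nu_-,1\rangle\big)$$
is well defined on $V_++V_-$ and has norm at most $1$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is represented by some $g:\{\pm1\}^m\to[-1,1]$. Thus
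$$\mathbb E[g(Z)\mid Y,Z_S]=\tau Y\qquad\text{for all }|S|\le k.$$
Replacing $g(z)$ by $\frac12(g(z)-g(-z))$ preserves this identity, so we may take $g$ odd.

In one model, let $W$ be constant and draw $X\in\{\pm1\}$ with mean $g(Z)$. Then $f^*=0$. In the other, let $X=W\in\{\pm1\}$ have mean $\tau Y$. Then $f^*=\tau X$.

The laws of $(X,Y,A)$ coincide, and $X$ is uniform in both balanced domains. Since $f^2+(f-\tau X)^2\ge\tau^2/2$, every predictor has $\mathcal E(f)\ge\tau^2/4=\frac14-e^{-\Omega(m)}$ in one of the two models. ∎
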